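# Attribute Recommendation with Sublinearly Many Predicate Evaluations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table is known in advance, two predicates arrive later, and we must find the attributes on which the two selected subsets differ most. We measure the difference by the earth mover distance under an arbitrary ground cost in $[0,1]$, which includes the $\ell1$ distance. We count only the rows on which the predicates are evaluated, and leave computation unrestricted.

For an attribute with $c$ distinct values and predicates of fixed selectivity, we prove two bounds. For every 0/1 ground cost, $c^{O(1/\log\log c)}$ adaptive evaluations distinguish perfectly separated subsets from subsets that overlap by a fixed fraction. This bound persists at selectivity $e^{-O(\sqrt{\log c})}$, where reading a prefix of any precomputed row order can require $\Omega(\sqrt c)$ rows. For every ground cost and fixed $\epsilon>0$, the distance can be estimated within $\pm\epsilon$ from $\widetilde O(c^{1-\gamma})$ evaluations, where $\gamma>0$ depends only on $\epsilon$.

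As a consequence, monotonicity of a Boolean function on any $N$-element partial order can be tested, at any fixed distance, with $N^{O(1/\log\log N)}$ adaptive queries. This improves the $O(\sqrt N)$ bound of Fischer et al. (2002).

**KEYWORDS**

Exploratory analysis; Earth mover distance; Adaptive sampling; Property testing

## 1. INTRODUCTION

Deviation-based recommendation points an analyst to the columns that best distinguish two groups of rows [21]. Wang and Chakrabarti [22] gave this task a rigorous sampling solution. Their system shuffles the table offline. When two predicates arrive, it reads growing prefixes of the shuffled table and decides adaptively which attribute needs more data.

The purpose of that design is to examine as little of the table as possible. Its $\ell1$ confidence radius, however, is of order $\sqrt{c/m}$ after $m$ qualifying rows, so it becomes informative only when $m$ exceeds the number $c$ of distinct values. The design also leaves two resources unused. The offline phase could learn the whole table, and the online phase could choose *rows* adaptively. We ask what these resources are worth.

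**Example 1.** (*Costly Predicates on a Known Table*) A table of support tickets has several columns of locations and text embeddings. Nearly all values in these columns are distinct. An analyst compares the tickets that threaten cancellation with those that praise the product, and each predicate is decided by a human reader or a large model. Exact histograms are uninformative here, because no two tickets share a value. A useful question is whether tickets in one group have *similar* counterparts in the other. All similarities can be computed beforehand, and only group membership is expensive. □

**Limits of existing methods:** With independent samples alone, estimating even the $\ell1$ distance to a small constant error takes $\Omega(c/\log c)$ draws [13, 20]. When similarities are known, deciding whether two groups contain many similar pairs amounts to testing whether a hidden vertex set is independent in a known graph. Fischer et al. [10] solved that problem with $O(\sqrt N)$ random queries on $N$ vertices. They showed that it is equivalent to Boolean monotonicity testing on general partial orders, and that non-adaptive algorithms need $N^{\Omega(1/\log\log N)}$ queries. To our knowledge, the exponent $1/2$ has not been improved.

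**Our approach:** We maintain a maximum-entropy guess of how the two subsets could be matched. If a few probes fail to confirm the guess, we refute it with a linear inequality that the true matching obeys. When the guess has few large eigenvalues, a small random sample supplies the inequality. Otherwise a noticeable part of the guess lies inside much smaller vertex sets, and recursive calls on those sets supply it. Entropy limits the number of refutations, and their costs add.

We prove the following results.

- For 0/1 ground costs, $c^{O(1/\log\log c)}$ probes distinguish zero overlap from overlap at least $\epsilon$, provided $\epsilon$ and the selectivity are at least $e^{-O(\sqrt{\log c})}$. (Theorems 1 and 3)
- For every ground cost in $[0,1]$, fixed accuracy $\epsilon$ and fixed selectivity, $\widetilde O(c^{1-\gamma(\epsilon)})$ probes estimate the utility. This yields a top-$K$ guarantee. (Theorems 2 and 4)
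- On some tables, at selectivity $e^{-O(\sqrt{\log c})}$, every fixed row order needs $\Omega(\sqrt c)$ rows to distinguish utility 0 from utility 1. (Theorem 5)
- Boolean monotonicity on every partial order can be tested at fixed distance with $N^{O(1/\log\log N)}$ adaptive queries. (Theorem 6)

The subpolynomial bound concerns the detection of overlap. For additive estimation we prove only an exponent below 1.

## 2. PROBLEM STATEMENT

### 2.1. Transport Utilities

A table has $N$ rows and $C$ candidate attributes. Two predicates select row sets $S_1,S_2$, which may intersect. Each has at least $\beta N$ rows, for a known $\beta\in(0,1/2]$.

Fix an attribute with $c\ge2$ values and a ground cost $\kappa(x,y)\in[0,1]$ on pairs of values. Let $p_1,p_2$ be its distributions on $S_1,S_2$. Its *utility* $U$ is the minimum of $\mathbb E\,\kappa(x,y)$ over couplings of $p_1$ and $p_2$. No metric property of $\kappa$ is assumed.

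Write $\kappa_{ij}$ for the cost between the values in rows $i$ and $j$. Every partial coupling extends to a coupling, so

$$1-U=\max\Big\{\sum_{i\in S_1,\,j\in S_2}(1-\kappa_{ij})y_{ij}\ :\ y\ge0,\ \sum_j y_{ij}\le\frac1{|S_1|},\ \sum_i y_{ij}\le\frac1{|S_2|}\Big\}.\tag{1}$$

The cost $\kappa(x,y)=\mathbf 1[x\ne y]$ gives the normalized $\ell1$ utility of [22]. For any 0/1 cost we call $1-U$ the *overlap*. It is the largest mass that can be paired at zero cost.

### 2.2. Access Model

The algorithm knows the table and the costs. A *probe* evaluates both predicates on one chosen row. We bound the number of probes and make no claim about running time.

Our algorithms work on a graph version of the problem. A loopless graph $G$ on $n$ vertices is known, a vertex set $W$ is hidden, and a probe reveals whether a vertex is in $W$.

**Definition 1.** (*Fractional Matching*) A fractional matching is a symmetric nonnegative $n\times n$ matrix $X$ that vanishes outside the edges of $G$ and has row sums at most 1. We write $X(A,B)=\sum_{u\in A,v\in B}X_{uv}$ and call $\mathbf 1^\top X\mathbf 1$ its *mass*. The largest mass of a fractional matching supported on $W\times W$ is denoted $\nu(W)$. □

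Such an $X$ is a contraction in the $\ell_1$ and $\ell_2$ norms. We have $\nu(W)\le|W|$, and $\nu$ is superadditive over disjoint sets. If $G$ is bipartite, then $\nu(W)=2\mu(W)$, where $\mu(W)$ is the maximum matching size in $G[W]$. An unsubscripted norm is Euclidean.

## 3. DETECTING OVERLAP

### 3.1. Algorithm

The algorithm has a global parameter $r$, a depth $d\ge1$ and a density $\epsilon$. These satisfy

$$0<\epsilon\le2^{-10},\qquad n\le r^d,\qquad r\ge\epsilon^{-100^d}.\tag{2}$$

Define

$$\tau=\epsilon^4,\qquad \epsilon_j=\tau^{j^2}/64,\qquad R=\epsilon^{-21d^2}\ln r,\qquad \varphi=\epsilon^2/(2R).$$

Since $\epsilon_j\ge\epsilon^{5j^2}$ and $5j^2\le100^j/20$, we have

$$\epsilon_j^{\,100^{d-j}}\ge\epsilon^{100^d/20}\qquad(1\le j<d).\tag{3}$$

Hence (2) also holds for a graph with at most $n/r^j$ vertices, depth $d-j$ and density $\epsilon_j$.

**Algorithm 1: Detect$(G,\epsilon,d)$**

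1. If $d=1$, probe every vertex and answer YES exactly when $\nu(W)\ge\epsilon n$.
2. Let $\mathcal K$ be the polytope of fractional matchings $Y$ of mass $\epsilon n$.
3. While $\mathcal K\neq\emptyset$, perform the following round.
   - Let $X\in\mathcal K$ maximize the entropy of the distribution $X/(\epsilon n)$.
   - As long as possible, remove from the remaining vertices a nonempty set $T$ such that $|T|\le n/r^j$ and $X(T,T)\ge4\epsilon_j|T|$ for some $1\le j<d$. Put $T$ in the family $\mathcal T_j$ for one such $j$. Removals apply to this round only.
   - Let $m_j=\sum_{T\in\mathcal T_j}|T|$. If some $m_j\ge\tau n/(2j^2)$, run Split for that $j$. Otherwise run Learn.
4. Answer NO.

**Split.** Draw $\lceil16/(\varphi\epsilon_j^2)\rceil$ independent sets from $\mathcal T_j$, each with probability $|T|/m_j$. Run Detect$(G[T],\epsilon_j,d-j)$ on each. If at least an $\epsilon_j/2$ fraction of the calls answer YES, answer YES. Otherwise add to $\mathcal K$ the constraint

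$$\sum_{T\in\mathcal T_j}Y(T,T)\le3\epsilon_jm_j.\tag{4}$$

**Learn.** Let $X'$ be $X$ with the rows and columns of removed vertices set to zero.

- Estimate $X'(W,W)/n$ from $\lceil1/(\varphi\tau^2)\rceil$ trials. A trial picks the pair $(u,v)$ with probability $X'_{uv}/n$, or no pair with the remaining probability, and succeeds if it picks a pair inside $W$. If the estimate is at least $2\tau$, answer YES.
- Otherwise probe $s=\lceil r^6/(\varphi\tau^2)\rceil$ independent uniform vertices $u_i$, and put $y=\frac ns\sum_i\mathbf 1_W(u_i)e_{u_i}$. Let $\Pi$ project onto the eigenvectors of $X'$ whose eigenvalues have absolute value at least $\tau$. Let $\hat f$ be $X'\Pi y$ with its entries clipped to $[0,1]$.
- If $\hat f^\top X'\mathbf 1\ge\epsilon^3n/16$, add the constraint

$$\hat f^\top Y\mathbf 1\le\epsilon^3n/32.\tag{5}$$

- Otherwise put $g=X'^2\mathbf 1$ and add the constraint

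$$g^\top Y\mathbf 1\le3\epsilon^3n/32.\tag{6}$$

The vector $\hat f$ estimates how strongly each vertex is attached to $W$. If the guess has almost no mass inside $W$, strongly attached vertices must lie mostly outside $W$. Constraint (5) moves the guess away from them. Constraint (6) covers the case in which the guess barely touches $W$.

### 3.2. Theoretical Guarantee

**Theorem 1.** (*Guarantee of Detect*) Under (2), Detect makes at most $r^8$ probes. With probability at least $1-\epsilon^2$, it answers YES if $\nu(W)\ge\epsilon n$, and NO if $\nu(W)\le\epsilon^{100^d}n$. It never answers YES when $W$ is independent.

#### 3.2.1. Few large eigenvalues

The next two lemmas adapt the relation between eigenvalues and small non-expanding sets due to Arora, Barak and Steurer [1, 19]. Our version lets the expansion threshold depend on the size of the set. In both lemmas, $X$ is symmetric and nonnegative with row sums at most 1.

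**Lemma 1.** (*Rounding*) Let $f\ge0$, $\|f\|_1\le1$ and $g=Xf\ne0$. If $\|g\|\ge\lambda\|f\|$ with $\lambda>0$, then some nonempty set $T$ satisfies

$$X(T,T)\ge\frac{\lambda^2}{16}|T|,\qquad |T|\le\frac{16}{\lambda^2\|g\|^2}.$$

*Proof.* Put $h=f/\|f\|+g/\|g\|$. Then $\|h\|^2\le4$, $\|h\|_1\le2/\|g\|$, and $h^\top Xh\ge2\|g\|/\|f\|\ge2\lambda$. Also $\sum_{u,v} X_{uv}\max(h_u,h_v)^2\le2\|h\|^2\le8$. By Cauchy–Schwarz,

$$\sum_{u,v}X_{uv}\min(h_u,h_v)^2\ge\frac{(2\lambda)^2}{8}=\frac{\lambda^2}2.$$

With $T_s=\{u:h_u^2>s\}$, the left side equals $\int_0^\infty X(T_s,T_s)\,ds$.

Define $s_0$ by $\sqrt{s_0}=\lambda^2/(4\|h\|_1)$. The range $s<s_0$ contributes at most $\sum_u\min(h_u^2,s_0)\le\sqrt{s_0}\|h\|_1=\lambda^2/4$. Therefore

$$\int_{s_0}^\infty X(T_s,T_s)\,ds\ge\frac{\lambda^2}4\ge\frac{\lambda^2}{16}\int_{s_0}^\infty|T_s|\,ds.$$

Some nonempty $T_s$ with $s\ge s_0$ thus satisfies the first inequality. Its size is at most $\|h\|_1/\sqrt{s_0}\le16/(\lambda^2\|g\|^2)$. □

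**Lemma 2.** (*Rank After Removal*) Whenever Learn is run, $\Pi$ has rank at most $r^6$.

*Proof.* Work with $X'$ restricted to the remaining vertices, and fix one such vertex $v$. The sequence $a_t=n\|X'^te_v\|^2$ is nonincreasing, and $a_0=n\le r^d$.

Suppose $a_{t+1}\ge r^{j+1}$ with $1\le j<d$. We claim that $a_{t+1}\le\tau^{j^2}a_t$. Otherwise Lemma 1, with $f=X'^te_v$ and $\lambda^2=\tau^{j^2}$, gives a set of remaining vertices with

$$X(T,T)\ge4\epsilon_j|T|,\qquad |T|\le\frac{16\tau^{-j^2}n}{r^{j+1}}\le\frac n{r^j}.$$

The last step uses (2). Such a set would have been removed, which proves the claim.

It follows that at most $1+\ln r/(j^2\ln(1/\tau))$ terms lie in $[r^{j+1},r^{j+2})$. Summing over $1\le j<d$ and using $\sum_j j^{-2}<1.65$, we get $a_{t_0}<r^2$ for

$$t_0=d+\lfloor1.65\ln r/\ln(1/\tau)\rfloor.$$

Summing over $v$ gives $\operatorname{tr}X'^{2t_0}\le r^2$. Hence $\operatorname{rank}\Pi\le r^2\tau^{-2t_0}\le r^{5.3}\tau^{-2d}\le r^6$, again by (2). □

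#### 3.2.2. Progress

**Lemma 3.** (*Number of Rounds*) Whatever the probes return, Detect performs at most $R$ rounds.

*Proof.* Each added constraint has coefficients in $[0,1]$. We show that the current $X$ violates it by at least $\sigma n$, where $\sigma=\epsilon^{10d^2}$.

For (4), the violation is at least

$$\epsilon_jm_j\ge\epsilon^{5j^2}\cdot\frac{\epsilon^4n}{2j^2}\ge\epsilon^{10j^2}n.\tag{7}$$

For (5), it is at least $\epsilon^3n/32$, because $X\ge X'$ entrywise.

For (6), fewer than $\tau n$ vertices were removed, so $X'$ has mass at least $\epsilon n-2\tau n\ge\epsilon n/2$. The Mulholland–Smith inequality [17] states that $z^\top A^3z\ge(z^\top Az)^3$ for every symmetric nonnegative matrix $A$ and nonnegative unit vector $z$. Taking $z=\mathbf 1/\sqrt n$ gives

$$g^\top X\mathbf 1\ge\mathbf 1^\top X'^3\mathbf 1\ge\epsilon^3n/8.$$

The violation is again at least $\epsilon^3n/32$.

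Consequently the normalized maximizers $P,P'$ of consecutive rounds have total variation distance at least $\sigma$. Since $P$ maximizes entropy over a convex set containing $P'$, first-order optimality and Pinsker's inequality give

$$H(P)-H(P')\ge\mathrm{KL}(P'\|P)\ge2\sigma^2.$$

Entropies lie in $[0,2\ln n]$. So there are at most $1+\sigma^{-2}d\ln r\le R$ rounds. □

#### 3.2.3. Correctness and efficiency

*Proof of Theorem 1.* We use induction on $d$. The case $d=1$ is immediate. Every YES answer traces back to an observed edge inside $W$, which proves the last assertion.

**Accuracy of the estimates.** Condition on the past. Each of the following events fails with probability at most $\varphi$.

- In Split, the observed fraction is within $\epsilon_j/8$ of the probability $\pi$ that one sampled call answers YES.
- In Learn, the estimate of $X'(W,W)/n$ is within $\tau$ of its true value.
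- In Learn, $\|\Pi(y-\mathbf 1_W)\|\le\tau\sqrt n$.

The first two bounds follow from Chebyshev's inequality. The third follows from Markov's inequality, Lemma 2 and

$$\mathbb E\|\Pi(y-\mathbf 1_W)\|^2\le\frac ns\sum_u\|\Pi e_u\|^2=\frac ns\operatorname{rank}\Pi.$$

By Lemma 3, all these events hold in all rounds with probability at least $1-2R\varphi=1-\epsilon^2$. Assume that they do. Since $\|X'(I-\Pi)\mathbf 1_W\|\le\tau\sqrt n$, and clipping does not increase the error, we then have

$$\|\hat f-X'\mathbf 1_W\|_1\le2\tau n.\tag{8}$$

**Large matchings give YES.** Suppose $\nu(W)\ge\epsilon n$. Fix a fractional matching $X^*$ of mass $\epsilon n$ supported on $W\times W$. Then $X^*\mathbf 1\le\mathbf 1_W$. We show that $X^*$ satisfies every added constraint.

When (4) is added, $\pi\le5\epsilon_j/8$. By induction, a set with $\nu(W\cap T)\ge\epsilon_j|T|$ gives YES with probability at least $1/2$. Such sets therefore have total size at most $(5/4)\epsilon_jm_j$, and

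$$\sum_T X^*(T,T)\le\sum_T\nu(W\cap T)\le\epsilon_jm_j+\tfrac54\epsilon_jm_j\le3\epsilon_jm_j.$$

When (5) is added, $X'(W,W)\le3\tau n$. By (8),

$$\hat f^\top X^*\mathbf 1\le\hat f^\top\mathbf 1_W\le5\tau n\le\epsilon^3n/32.$$

When (6) is added, (8) gives

$$g^\top X^*\mathbf 1\le g^\top\mathbf 1_W=(X'\mathbf 1)^\top X'\mathbf 1_W\le\epsilon^3n/16+2\tau n\le3\epsilon^3n/32.$$

Thus $\mathcal K$ never becomes empty, and by Lemma 3 the algorithm stops with YES.

**YES certifies a matching.** If Learn answers YES, then $\nu(W)\ge X'(W,W)\ge\tau n>\epsilon^{100^d}n$.

If Split answers YES, then $\pi\ge3\epsilon_j/8$. By induction, a set with $\nu(W\cap T)\le\epsilon_j^{\,100^{d-j}}|T|$ gives YES with probability at most $\epsilon_j^2\le\epsilon_j/8$. The other sets therefore have total size at least $\epsilon_jm_j/4$. Superadditivity, (3) and (7) yield

$$\nu(W)\ge\tfrac14\,\epsilon^{10j^2+100^d/20}\,n>\epsilon^{100^d}n.$$

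**Number of probes.** We prove by induction the bound

$$Q(d,\epsilon)\le r^6(\ln r)^{2d}\epsilon^{-100^d}.$$

It holds for $d=1$, since then $n\le r$. A Learn step costs at most $6r^6/(\varphi\tau^2)$. A Split step costs at most $17\,Q(d-j,\epsilon_j)/(\varphi\epsilon_j^2)$. By induction and (3), both are at most

$$\varphi^{-1}r^6(\ln r)^{2d-2}\epsilon^{-11d^2-100^d/20}.$$

There are at most $R$ rounds, and $R/\varphi\le\epsilon^{-45d^2}(\ln r)^2$. The bound follows because $56d^2+100^d/20\le100^d$.

Finally, (2) gives $d\le(\ln\ln r)/4$, so $(\ln r)^{2d}\le r$. It also gives $\epsilon^{-100^d}\le r$. Hence $Q(d,\epsilon)\le r^8$. □

## 4. ESTIMATING THE MATCHING SIZE

Now $G$ is bipartite, with sides $V_L$ and $V_R$ and at least one edge. We estimate $\mu(W)$ by keeping weights on the edges. Heavy edges form a sparse graph that can be explored locally, and light edges can be handled by a random sample. We choose the two thresholds so that little weight lies between them.

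### 4.1. Algorithm

We need local access to small vertex covers. It follows from two published results.

- Ghaffari [11]: on a graph with at most $n$ vertices and maximum degree $D$, a randomized local algorithm with a shared seed answers each membership query for one maximal independent set using $\mathrm{poly}(D)\log n$ adjacency queries. It succeeds with probability at least $1-1/n$.
- Hopcroft and Karp [12]: if a matching has no augmenting path shorter than $\ell$, then augmenting along a maximal vertex-disjoint family of augmenting paths of length $\ell$ leaves none of length at most $\ell$.

Combining phases in this way is standard for local matching algorithms [23].

**Lemma 4.** (*Local Covers*) There is an absolute constant $A_0$ with the following property. Let $H$ be a known bipartite graph with at most $n$ vertices and degrees at most $D$, where $D\ge\max(2,\log n)$. For an integer $k\ge1$, with probability at least $1-k/n$, a random seed determines vertex covers $C_1,\dots,C_k$ of $H[W]$ such that

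- $\min_j|C_j|\le(1+1/k)\,\mu(H[W])$, and
- membership of a vertex in all the covers is decided with $D^{A_0k^2}$ probes.

*Proof.* Start with the empty matching. In phase $j\le k$, augment along a maximal independent set in the intersection graph of the augmenting paths of length $2j-1$. This graph has at most $nD^{2k}$ vertices and degree $D^{O(k)}$. One query to the new matching therefore costs $D^{O(k)}$ queries to the previous one. The final matching $M$ costs $D^{O(k^2)}$ probes per query, and has no augmenting path of length at most $2k-1$.

Let $L_0$ be the unmatched left vertices of $H[W]$. Let $R_j$ be the right vertices at alternating distance $2j-1$ from $L_0$. For $j\le k$, all vertices of $R_j$ are matched. Let $L_j$ be their partners, and put

$$C_j=\bigcup_{i\le j}R_i\ \cup\ \Big((W\cap V_L)\setminus\bigcup_{i<j}L_i\Big),$$

restricted to the vertices of $H$. Every edge from $L_i$ ends in $R_1\cup\dots\cup R_{i+1}$, so $C_j$ is a cover. Its size is $|M|+|R_j|$, and $\sum_j|R_j|\le|M|$. Membership is determined by $W$ and $M$ within distance $2k$ of the vertex. □

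Given an integer $k\ge2$ and $\alpha\in(0,1)$, set

$$J=\lceil2k\log_2n\rceil,\quad \zeta=\frac{\alpha^2}{4k},\quad b=2A_0k^2+4,\quad \gamma=b^{-k},\quad \Delta_i=n^{\gamma b^i}\ \ (0\le i\le k).$$

If $\Delta_0<(100kJ/\zeta)^2$, we probe every vertex. Otherwise we run the following algorithm.

**Algorithm 2: Estimate$(G,k,\alpha)$**

Give every edge weight 1. Repeat the steps below $J$ times, and return the largest recorded value.

1. Let $x$ be the edge weights, rescaled to sum to $n$. Choose $i<k$ such that the edges with $1/\Delta_{i+1}<x_e\le1/\Delta_i$ have total $x$-weight at most $n/k$. Call these edges *medium*, those of larger weight *heavy*, and the rest *light*. Put $\Delta=\Delta_i$ and $m=\lceil n\Delta/\Delta_{i+1}\rceil$. Let $x^\circ$ be $x$ restricted to light edges.
2. Choose a set $H_0$ of at most $\lceil n/\zeta\rceil$ edges that meets every $A\times B\subseteq V_L\times V_R$ with $x(A,B)\ge\zeta n$. Let $H$ consist of $H_0$ and the heavy edges. Let $Z$ be the set of vertices with degree above $\Delta^2$ in $H$.
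3. Apply Lemma 4 to $H-Z$. Estimate the sizes of the $k$ covers from $m$ uniform vertices. Let $C^*$ be the cover with the smallest estimate, and record that estimate. Put $I=W\setminus(Z\cup C^*)$, with sides $I_L$ and $I_R$.
4. Draw $m$ fresh uniform vertices $u_s$. For $v\in V_R$, put $\hat f(v)=\frac nm\sum_s x^\circ_{u_sv}\mathbf 1_{I_L}(u_s)$.
5. Put $B=\{v\in V_R:\hat f(v)\le\alpha/(2k)\}$ and $A=\{u\in V_L:x^\circ(u,B)\le1/k\}$.
6. Let $F$ consist of the medium edges and the light edges in $A\times B$. Double the weights on $F$.

The index $i$ in step 1 exists because the $k$ weight ranges are disjoint. The set $H_0$ also exists. Indeed, $\lceil n/\zeta\rceil$ edges drawn from $x/n$ miss a given qualifying pair $(A,B)$ with probability at most $e^{-n}$, and there are only $2^n$ pairs.

### 4.2. Theoretical Guarantee

**Theorem 2.** (*Guarantee of Estimate*) With probability at least $0.9$, the output is within $4\mu(W)/k+4\alpha n$ of $\mu(W)$. The number of probes is at most $n^{1-\gamma}(k\log n/\alpha)^{O(1)}$, where $\gamma=k^{-O(k)}$.

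*Proof.* If every vertex is probed, the cost is $n=n^{1-\gamma}\Delta_0$, which is within the bound. So assume $\Delta_0\ge(100kJ/\zeta)^2$.

**Cost.** We have $\Delta\le m\le2n\Delta^{1-b}$. By Lemma 4 with $D=\Delta^2$, each sampled vertex costs at most $2\Delta^{b-4}$ probes. A round therefore costs at most $8n/\Delta^3$. All rounds together cost at most $n/\Delta_0=n^{1-\gamma}$.

**Accuracy of the estimates.** By Chebyshev's inequality, all cover sizes in a round are estimated within $\alpha n$, except with probability $k/(4\alpha^2m)\le1/(100J)$.

The value $\hat f(v)$ is unbiased for $f(v)=x^\circ(I_L,v)$. Its variance is at most

$$\frac nm\sum_u(x^\circ_{uv})^2\le\frac{x(V_L,v)}{\Delta}.$$

Cauchy–Schwarz gives $\mathbb E\|\hat f-f\|_1\le n/\sqrt\Delta$. So $\|\hat f-f\|_1\le\zeta n$, except with probability $1/(100J)$. Lemma 4 fails with probability at most $k/n\le1/(100J)$. With probability at least $0.9$, none of these failures occurs in any round. We assume this from now on.

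**One round.** The graph $H$ has at most $2n\Delta$ edges, so $|Z|\le4n/\Delta\le\alpha n$. No edge of $H$ lies inside $I$, so $x(I_L,I_R)<\zeta n$ by the choice of $H_0$. Hence $\sum_{v\in I_R}\hat f(v)\le2\zeta n$, and

$$|I_R\setminus B|\le\frac{2\zeta n}{\alpha/(2k)}=\alpha n.$$

Next, $x^\circ(I_L,B)\le\alpha n/(2k)+\zeta n\le\alpha n/k$. This gives $|I_L\setminus A|\le\alpha n$.

The set $C^*\cup Z$ covers the heavy edges of $G[W]$. Any light edge of $G[W]$ that it leaves uncovered lies inside $I$. Thus every edge of $G[W]$ outside $F$ is covered by

$$C^*\cup Z\cup(I_L\setminus A)\cup(I_R\setminus B).$$

For a fixed maximum matching $M^*$ of $G[W]$, we conclude that

$$|M^*\setminus F|\le|C^*|+3\alpha n.\tag{9}$$

**All rounds.** The definition of $A$ gives $x^\circ(A,B)\le n/k$. So $F$ carries at most a $2/k$ fraction of the weight, and the final total weight is at most $n^2(1+2/k)^J$. Each edge is therefore doubled at most

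$$2\log_2n+(2J/k)\log_2e\le4J/k$$

times. In some round, then, $|M^*\cap F|\le4\mu(W)/k$. By (9), that round records at least $(1-4/k)\mu(W)-4\alpha n$. By Lemma 4, every round records at most $(1+1/k)\mu(W)+\alpha n$. □

## 5. CONSEQUENCES

### 5.1. Attribute Recommendation

We first remove the dependence on the number of rows.

**Lemma 5.** (*Shrinking the Table*) Let $\rho\in(0,1)$, and sample $N'=\lceil10^4c/(\beta\rho^2)\rceil$ rows with replacement. With probability at least $0.95$, both predicates have selectivity at least $\beta/2$ in the sample, and the utility changes by at most $\rho$. This uses no probes.

*Proof.* By Chebyshev's inequality, each predicate selects at least $\beta N'/2$ sampled rows, except with probability $4/(\beta N')\le0.001$. Given their number, those rows are independent draws from the selected subset. The expected total variation error of their value distribution is at most $\frac12\sqrt{2c/(\beta N')}$. So the error exceeds $\rho/2$ with probability at most $0.015$. Finally, $U$ is 1-Lipschitz in each distribution with respect to total variation. □

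**Theorem 3.** (*Detecting Separation*) There is an absolute constant $\Lambda$ such that the following holds for every 0/1 ground cost, every $\epsilon\in(0,1/2]$ and every integer $d\ge1$. An algorithm using at most

$$c^{8/d}(\beta\epsilon)^{-\Lambda^d}$$

probes distinguishes overlap at least $\epsilon$ from overlap at most $(\beta\epsilon)^{\Lambda^d}$, with probability at least $2/3$.

In particular, if $\beta\epsilon\ge e^{-O(\sqrt{\log c})}$, then $c^{O(1/\log\log c)}$ probes distinguish overlap at least $\epsilon$ from overlap zero.

*Proof.* Put $\epsilon'=(\beta\epsilon)^5$, which is at most both $2^{-10}$ and $\beta\epsilon/4$. Apply Lemma 5 with $\rho=\frac12(\epsilon')^{100^d}$.

Form a bipartite graph with a left and a right copy of each sampled row, joining the pairs of cost zero. Let $W$ contain the left copies of rows in $S_1$ and the right copies of rows in $S_2$. Write $n=2N'$, and let $\omega$ be the overlap in the sample.

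Multiplying a solution of (1) by the smaller subset size gives a fractional matching. Dividing a matching by the larger subset size gives a solution of (1). Hence

$$\beta\omega/2\le\nu(W)/n\le\omega.$$

So overlap at least $\epsilon$ in the table gives $\nu(W)\ge\epsilon'n$. Overlap at most $\rho$ gives $\nu(W)\le2\rho n=(\epsilon')^{100^d}n$. Apply Theorem 1 with $r=\max\{n^{1/d},1/(2\rho)\}$. The stated bounds follow for large enough $\Lambda$.

For the last claim and large $c$, take $d=\lfloor\ln\ln c/(4\ln\Lambda)\rfloor$, so that $\Lambda^d\le(\ln c)^{1/4}$. □

**Theorem 4.** (*Estimation and Top-K*) For every ground cost in $[0,1]$ and every $\epsilon\in(0,1/2]$, the utility can be estimated within $\pm\epsilon$, with probability at least $2/3$, using

$$q(c)=c^{1-\gamma(\epsilon)}\Big(\frac{\log c}{\beta\epsilon}\Big)^{O(1)}$$

probes, where $\gamma(\epsilon)=\epsilon^{O(1/\epsilon)}$.

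For attributes of cardinalities $c_1,\dots,c_C$, suppose the $K$-th and $(K+1)$-th largest utilities differ by more than $2\epsilon$. Then $O\big(\log(C/\delta)\sum_aq(c_a)\big)$ probes identify the top-$K$ set with probability at least $1-\delta$.

*Proof.* By Lemma 5, after halving $\epsilon$ and $\beta$, it suffices to prove the first bound with $N$ in place of $c$ and success probability $0.8$.

Let $k=\lceil11/\epsilon\rceil$. With $O(k^2/\beta)$ probes, estimate each $|S_t|$ by $\hat s_t\in[\beta N,N]$. With probability $0.95$, both estimates have relative error at most $1/(2k)$. Put $a_t=\lceil kN/\hat s_t\rceil\le2k/\beta$. Then

$$1-1/k\le\frac{a_t|S_t|}{kN}\le1+2/k.\tag{10}$$

Make $a_1$ left copies and $a_2$ right copies of every row. Give a pair of copies of rows $i,j$ the weight $w_{ij}=\lfloor k(1-\kappa_{ij})\rfloor$. Let $\Phi$ be the maximum weight of a matching between the left copies of $S_1$ and the right copies of $S_2$. By (1), (10) and the integrality of bipartite matching,

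$$\Big|\frac{\Phi}{k^2N}-(1-U)\Big|\le\frac2k.$$

We remove the weights by a variant of the unfolding of Kao et al. [15]. Replace each copy $u$ by vertices $u^1,\dots,u^k$. Join $u^\ell$ to $v^{\ell'}$ when $\ell+\ell'\le w_{uv}+1$. Let $W$ contain the left vertices arising from $S_1$ and the right vertices arising from $S_2$.

The neighborhoods of $u^1,\dots,u^k$ are nested. So some minimum vertex cover of the subgraph induced by $W$ takes a prefix $u^1,\dots,u^{z_u}$ for each $u$. Prefixes form a cover exactly when $z_u+z_v\ge w_{uv}$ for all selected pairs. The theorems of König and Egerváry now give $\mu(W)=\Phi\le2k^2N$.

The graph has $n\le4k^2N/\beta$ vertices. Apply Theorem 2 with $\alpha=\beta/(16k)$. After division by $k^2N$, its error is at most $9/k$. The total error is at most $11/k\le\epsilon$.

For the top-$K$ claim, take the median of $O(\log(C/\delta))$ runs for each attribute and sort. □

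### 5.2. Lower Bound for Fixed Row Orders

A *prefix algorithm* orders the rows, possibly at random, using only the table. It then probes a prefix of that order and may stop adaptively. The random partition of [22] is an example. The next proof follows the non-adaptive argument of [10], applied to the graphs of Ruzsa and Szemerédi [18].

**Theorem 5.** (*Row Adaptivity Is Necessary*) There are arbitrarily large tables with $c=N$, a 0/1 ground cost and $\beta=e^{-O(\sqrt{\log c})}$ on which every prefix algorithm needs $\Omega(\sqrt c)$ probes, in the worst case, to distinguish $U=0$ from $U=1$ with probability $2/3$.

*Proof.* By Behrend's theorem [3], there is a set $D\subseteq[m]$ of size $me^{-O(\sqrt{\log m})}$ with no nontrivial three-term arithmetic progression. Take left vertices $[2m]$, right vertices $[3m]$, and the union of the matchings

$$M_z=\{(z+a,z+2a):a\in D\},\qquad z\in[m].$$

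An edge determines $z$, so the matchings are edge-disjoint. Each is also induced. An edge $(z+a,z+2a')$ with $a,a'\in D$ forces $2a'-a\in D$, and hence $a=a'$.

Use one row, with its own value, for each of the $5m$ vertices. The cost is 0 for equal or adjacent values and 1 otherwise.

Draw $z$ uniformly, together with independent fair bits $\xi_a$ for $a\in D$. Let $S_1$ contain the left vertices $z+a$ with $\xi_a=1$. In the first case, $S_2$ contains the right vertices $z+2a$ with $\xi_a=1$, and $U=0$. In the second case it contains those with $\xi_a=0$, and $U=1$. Both selectivities are at least $|D|/(20m)$ with probability $1-o(1)$.

A prefix of $q$ rows spans at most $q^2/4$ edges. It therefore contains both ends of an edge of $M_z$ with probability at most $q^2/(4m)$. Otherwise the observations have the same distribution in the two cases. Success probability $2/3$ thus requires $q=\Omega(\sqrt m)$. □

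On the same tables, Theorem 3 solves this task with $c^{O(1/\log\log c)}$ probes.

### 5.3. Monotonicity on Partial Orders

The distance of a Boolean function to monotonicity is the least fraction of its values that must be changed to make it monotone.

**Theorem 6.** (*Every Partial Order*) Fix $\epsilon>0$. For a Boolean function on any known $N$-element partial order, the following hold with success probability at least $2/3$.

(i) An adaptive tester with $N^{O(1/\log\log N)}$ queries rejects every function at distance at least $\epsilon$. It always accepts monotone functions.

(ii) The distance can be estimated within $\pm\epsilon$ using $\widetilde O(N^{1-\gamma})$ queries, where $\gamma>0$ depends only on $\epsilon$.

*Proof.* We use the reduction of [10]. Take two copies of the ground set, and join left $u$ to right $v$ when $u<v$. Let $W$ contain the left vertices with value 1 and the right vertices with value 0. The edges of $G[W]$ are exactly the violated pairs.

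Any repair must change a vertex cover of these pairs. Conversely, deleting a cover leaves a monotone partial function, which extends to a monotone function. By König's theorem, the distance is $\mu(W)/N=\nu(W)/(2N)$.

For (i), we may assume $\epsilon\le2^{-10}$ and $N$ large. Apply Theorem 1 with $d=\lfloor(\ln\ln N)/10\rfloor$ and $r=\max\{(2N)^{1/d},\epsilon^{-100^d}\}$. For (ii), apply Theorem 2 with $k=\lceil8/\epsilon\rceil$ and $\alpha=\epsilon/16$. □

## 6. RELATED WORK

**Attribute recommendation.** SeeDB [21] prunes candidate views using samples. Wang and Chakrabarti [22] supplied confidence radii for the $\ell1$ and $\ell2$ utilities, together with an adaptive allocation across attributes. Their guarantees concern rows read from a random partition. Counting evaluations of an expensive predicate is also the cost model of Kang et al. [14], who study averages rather than distances.

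**Distances from samples.** Valiant and Valiant [20] and Jiao, Han and Weissman [13] determined the sample complexity of estimating the $\ell1$ distance. Their lower bounds assume independent draws and no knowledge of the table, so they do not conflict with Theorem 4.

**Testing on a known structure.** The closest earlier work is that of Fischer et al. [10]. Theorem 6(i) lowers the exponent in their upper bound from $1/2$ to $o(1)$ for Boolean functions. Their lower bound has the same form as our upper bound, but it applies to non-adaptive testers, so we do not claim that ours is tight. Independence of $W$ is a conjunction of two-variable clauses. With three-variable clauses, testing can require linearly many queries even adaptively [4].

**Sublinear matching and transport.** Bhattacharya, Kiss and Saranurak [6] estimate matching size in truly subquadratic time, and Beretta and Rubinstein [5] do the same for the earth mover distance. In those works the edges or costs are unknown, and the algorithms may inspect every vertex. Here the edges are known and the saving is in vertices.

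**Techniques.** Lemmas 1 and 2 build on [1, 19]. The weight doubling in Algorithm 2 is Clarkson's method [8], as applied to matchings by Assadi [2]. The sets $A$ and $B$ act as approximate containers in the sense of Kleitman and Winston [16]. The entropy argument in Lemma 3 uses the Pythagorean inequality for information projections [9], and related potential arguments are standard in multiplicative-weights methods [7]. Our contribution is to combine these tools so that a small number of probes constrains the entire hidden matching.

## 7. CONCLUSION

Knowing the table and choosing rows adaptively changes how many predicate evaluations attribute recommendation needs. At fixed selectivity and accuracy, overlap under any similarity relation can be detected with subpolynomially many probes. Under the same conditions, every transport utility with bounded cost can be estimated with polynomially fewer probes than there are values. At slowly vanishing selectivity, no precomputed row order matches the detection bound.

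Two questions remain open. We do not know whether additive estimation is possible with $c^{o(1)}$ probes, and our saving $\gamma(\epsilon)$ decreases quickly with $\epsilon$. We also do not know whether a polynomial-size index can make the online computation as small as the number of probes.

## REFERENCES

[1] S. Arora, B. Barak, and D. Steurer. "Subexponential Algorithms for Unique Games and Related Problems." In *FOCS'10*. 2010.

[2] S. Assadi. "A Simple (1−ε)-Approximation Semi-Streaming Algorithm for Maximum (Weighted) Matching." In *SOSA'24*. 2024.

[3] F. A. Behrend. "On Sets of Integers Which Contain No Three Terms in Arithmetical Progression." *Proc. Natl. Acad. Sci.* 32. 1946.

[4] E. Ben-Sasson, P. Harsha, and S. Raskhodnikova. "Some 3CNF Properties Are Hard to Test." *SIAM J. Comput.* 35 (1). 2005.

[5] L. Beretta and A. Rubinstein. "Approximate Earth Mover's Distance in Truly-Subquadratic Time." In *STOC'24*. 2024.

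[6] S. Bhattacharya, P. Kiss, and T. Saranurak. "Dynamic (1+ε)-Approximate Matching Size in Truly Sublinear Update Time." In *FOCS'23*. 2023.

[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press. 2006.

[8] K. L. Clarkson. "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small." *J. ACM* 42 (2). 1995.

[9] I. Csiszár. "I-Divergence Geometry of Probability Distributions and Minimization Problems." *Ann. Probab.* 3 (1). 1975.

[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. "Monotonicity Testing over General Poset Domains." In *STOC'02*. 2002.

[11] M. Ghaffari. "Local Computation of Maximal Independent Set." In *FOCS'22*. 2022.

[12] J. E. Hopcroft and R. M. Karp. "An $n^{5/2}$ Algorithm for Maximum Matchings in Bipartite Graphs." *SIAM J. Comput.* 2 (4). 1973.

[13] J. Jiao, Y. Han, and T. Weissman. "Minimax Estimation of the $L_1$ Distance." *IEEE Trans. Inf. Theory* 64 (10). 2018.

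[14] D. Kang, J. Guibas, P. Bailis, T. Hashimoto, Y. Sun, and M. Zaharia. "Accelerating Approximate Aggregation Queries with Expensive Predicates." *Proc. VLDB Endow.* 14 (11). 2021.

[15] M.-Y. Kao, T.-W. Lam, W.-K. Sung, and H.-F. Ting. "A Decomposition Theorem for Maximum Weight Bipartite Matchings." *SIAM J. Comput.* 31 (1). 2001.

[16] D. J. Kleitman and K. J. Winston. "On the Number of Graphs without 4-Cycles." *Discrete Math.* 41 (2). 1982.

[17] H. P. Mulholland and C. A. B. Smith. "An Inequality Arising in Genetical Theory." *Amer. Math. Monthly* 66 (8). 1959.

[18] I. Z. Ruzsa and E. Szemerédi. "Triple Systems with No Six Points Carrying Three Triangles." *Colloq. Math. Soc. János Bolyai* 18. 1978.

[19] D. Steurer. *On the Complexity of Unique Games and Graph Expansion*. PhD thesis, Princeton University. 2010.

[20] G. Valiant and P. Valiant. "The Power of Linear Estimators." In *FOCS'11*. 2011.

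[21] M. Vartak, S. Rahman, S. Madden, A. Parameswaran, and N. Polyzotis. "SeeDB: Efficient Data-Driven Visualization Recommendations to Support Visual Analytics." *Proc. VLDB Endow.* 8 (13). 2015.

[22] C. Wang and K. Chakrabarti. "Efficient Attribute Recommendation with Probabilistic Guarantee." In *KDD'18*. 2018.

[23] Y. Yoshida, M. Yamamoto, and H. Ito. "An Improved Constant-Time Approximation Algorithm for Maximum Matchings." In *STOC'09*. 2009.
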